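# A Short Proof of Consistency for Sharp Variance Bounds under General Regression Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

In a randomized experiment on a finite population, the variance of a regression-adjusted estimator depends on how treated and untreated residuals are paired, and the data do not reveal this pairing. Mikhaeil and Green show that the largest variance compatible with the two marginal distributions can be estimated consistently. Their proof develops empirical process theory for finite populations. We give a short, self-contained proof of the full result, for both completely randomized and Bernoulli experiments. It rests on two elementary inequalities for quantile functions and on the mean and variance of a sample average. The argument also yields a rate, and it shows that consistency does not require the population distributions to converge.

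***Keywords—*** Design-Based Inference, Quantile Functions, Regression Adjustment, Variance Bounds

## 1 Introduction

Since Neyman (1923), design-based inference has had to work with upper bounds on the variance of treatment effect estimators, because no subject is observed under both treatment and control. Aronow et al. (2014), building on Robins (1988), estimate the best such bound for the difference in means, given the marginal distributions of the potential outcomes. Mikhaeil and Green (2024, Propositions 1 and 1\*) carry this result over to general regression adjustment, where the outcomes are replaced by residuals from fitted models.

Fitted residuals depend on the assignment, which makes their empirical CDF awkward to study. Mikhaeil and Green first establish weak convergence, using a finite-population Glivenko–Cantelli theorem that they derive from exponential inequalities, Orlicz norms and covering numbers. They then recover convergence of moments through the Borel–Cantelli lemma, almost surely convergent subsequences and the bivariate Lévy metric.

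The present paper proves the same result without these tools. The sharp bound is a quadratic form in two quantile functions, so it is enough to estimate each of them in $L^2(0,1)$. Hoeffding's covariance inequality, which is needed anyway to identify the sharp bound, controls the error from fitting the outcome model in one line. A second inequality reduces the error from random assignment to sample averages, whose expectations we bound directly. We prove both inequalities below.

**Related work:** The quantile formula for the sharp bound appears in Aronow et al. (2014), and Mikhaeil and Green (2024) use it for computation. Ding et al. (2019) use quantile functions of regression residuals to bound treatment effect variation.

Closest to our method are Wang et al. (2020), who express variance bounds through Wasserstein distances and prove consistency by truncation, without assuming a limiting distribution. They treat the difference-in-means and Wald estimators with discrete covariates, under bounded fourth moments. Yu et al. (2024) cover stratified experiments under moments of order above four, and Gao et al. (2024) obtain rates for independent, bounded outcomes. These results do not cover general fitted models under uniform square-integrability.

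Our ingredients are classical. The $L^2$ distance between quantile functions is the Mallows, or Wasserstein, distance of bootstrap theory (Bickel and Freedman, 1981). The idea of bounding it by pairing each fitted residual with its population counterpart comes from Freedman (1981). Lemma 2 combines a standard truncation (Villani, 2003, Chapter 7) with the identity between the $L^1$ distances of quantile functions and of CDFs. Bobkov and Ledoux (2019) use that identity together with a pointwise variance bound for independent samples. Our contribution is to show that these devices suffice for the whole theorem.

## 2 Setup

Each of $N$ units has fixed potential outcomes $Y_i(1),Y_i(0)$ and covariates $X_i\in\mathbb R^k$. In a completely randomized experiment (CRE), the treatment group $S_1$ is a simple random sample of $n_1$ units, and the control group $S_0$ consists of the other $n_0=N-n_1$. Bernoulli randomized experiments (BREs) are covered in Appendix A. All quantities may depend on $N$.

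Fixed outcome models $f_1,f_0$ define the *population residuals* $\varepsilon_i(q)=Y_i(q)-f_q(X_i)$. We write $\Gamma_N$ for the joint CDF of $(\varepsilon_i(1),\varepsilon_i(0))$ when $i$ is drawn uniformly from the population, and $G_N,F_N$ for its marginals. The adjusted estimator of the average treatment effect,

$$
\hat\tau_N(f_1,f_0)=\frac1{n_1}\sum_{i\in S_1}\varepsilon_i(1)-\frac1{n_0}\sum_{i\in S_0}\varepsilon_i(0)+\frac1N\sum_{i=1}^N\big(f_1(X_i)-f_0(X_i)\big),\tag{1}
$$

has variance

$$
\frac1{N-1}\Big(\frac{n_0}{n_1}\operatorname{Var}_{G_N}(\varepsilon(1))+\frac{n_1}{n_0}\operatorname{Var}_{F_N}(\varepsilon(0))+2\operatorname{Cov}_{\Gamma_N}(\varepsilon(1),\varepsilon(0))\Big).\tag{2}
$$

The analyst works with fitted models $\hat f_q$ and *fitted residuals* $\hat\varepsilon_i(q)=Y_i(q)-\hat f_q(X_i)$. The fitted models may depend on the assignment in any way. We measure their error by

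$$
\delta_{q,N}=\Big(\frac1N\sum_{i=1}^N\big(\hat f_q(X_i)-f_q(X_i)\big)^2\Big)^{1/2}.
$$

## 3 Sharp Variance Bounds

Let $\Pi(K,L)$ be the set of joint CDFs with marginals $K$ and $L$. The *sharp variance bound* $\mathrm{SVB}_N$ is the maximum of (2) when $\Gamma_N$ is replaced by an arbitrary member of $\Pi(G_N,F_N)$. In this section we write this maximum as a quadratic form.

### 3.1 Quantile Functions

The quantile function $K^{-1}(u)=\inf\{t:K(t)\ge u\}$ of a CDF $K$ satisfies

$$
K^{-1}(u)\le t\iff u\le K(t),\qquad 0<u<1.\tag{3}
$$

Hence, for $U$ uniform on $(0,1)$, the pair $(K^{-1}(U),L^{-1}(U))$ has marginals $K,L$ and joint CDF $\min\{K(s),L(t)\}$. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L^2(0,1)$. In particular, $\|K^{-1}\|^2$ is the second moment of $K$.

### 3.2 The Fréchet–Hoeffding Bound

**Lemma 1** (Hoeffding, 1940). *If $A$ and $B$ are square-integrable random variables with CDFs $K$ and $L$, then $\mathbb E[AB]\le\langle K^{-1},L^{-1}\rangle$. Equivalently,*

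$$
\|K^{-1}-L^{-1}\|^2\le\mathbb E\big[(A-B)^2\big].\tag{4}
$$

*Equality holds for $(A,B)=(K^{-1}(U),L^{-1}(U))$.*

*Proof.* Write $A=\int(\mathbf 1\{0\le s\}-\mathbf 1\{A\le s\})\,ds$, and likewise for $B$. Since $\mathbb E|AB|<\infty$, Fubini's theorem gives

$$
\mathbb E[AB]=\iint\big(P(A\le s,B\le t)+c(s,t)\big)\,ds\,dt,
$$

where $c$ depends only on $K$ and $L$. The probability is at most $\min\{K(s),L(t)\}$, with equality for the quantile pair. Expanding the squares gives (4). ∎

Let $Jg=g-\int_0^1g$ denote centering, and define

$$
\Phi_N(g,h)=\frac{N-n_1}{n_1}\|Jg\|^2+\frac{N-n_0}{n_0}\|Jh\|^2+2\langle Jg,Jh\rangle.\tag{5}
$$

By Lemma 1, the largest covariance over $\Pi(K,L)$ is $\langle JK^{-1},JL^{-1}\rangle$. Therefore

$$
\mathrm{SVB}_N=\frac{\Phi_N(G_N^{-1},F_N^{-1})}{N-1}.\tag{6}
$$

## 4 Estimation of the Sharp Bounds

Let $\hat G_N$ and $\hat F_N$ be the empirical CDFs of $(\hat\varepsilon_i(1))_{i\in S_1}$ and $(\hat\varepsilon_i(0))_{i\in S_0}$. The estimator of Mikhaeil and Green evaluates (2) at the joint CDF $\min\{\hat G_N(s),\hat F_N(t)\}$. In our notation it is

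$$
\widehat{\mathrm{SVB}}_N=\frac{\Phi_N(\hat G_N^{-1},\hat F_N^{-1})}{N-1}.\tag{7}
$$

They impose the following condition. We need it only to identify the limit of the bound.

**Assumption 1** (Limiting distribution). *$\Gamma_N$ has a weak limit, whose marginals are $G$ and $F$.*

**Proposition 1.** *In a CRE, suppose that:*

*(a) $n_1/N\to\rho\in(0,1)$;*

*(b) $\delta_{q,N}=o_p(1)$ for $q=0,1$;*

*(c) $\displaystyle\sup_N\frac1N\sum_{i=1}^N\varepsilon_i(q)^2\,\mathbf 1\{\varepsilon_i(q)^2\ge\beta\}\to0$ as $\beta\to\infty$, for $q=0,1$.*

*Then*

$$
\widehat{\mathrm{SVB}}_N-\mathrm{SVB}_N=o_p(1/N).
$$

*If Assumption 1 also holds, then*

$$
N\cdot\mathrm{SVB}_N\to\frac{1-\rho}{\rho}\operatorname{Var}_G(\varepsilon(1))+\frac{\rho}{1-\rho}\operatorname{Var}_F(\varepsilon(0))+2\sup_{\gamma\in\Pi(G,F)}\operatorname{Cov}_\gamma(\varepsilon(1),\varepsilon(0)).
$$

*Proof.* This is the CRE case of Proposition 1\*, which is proved in Appendix C. We compare both $\hat G_N$ and $G_N$ with the empirical CDF of the population residuals in the treatment group. The first comparison is an instance of (4) and holds for every assignment. The second involves only averages of fixed numbers over a simple random sample. ∎

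**Remark.** Bounded second moments cannot replace (c). Take $n_1=N/2$ and $f_q=\hat f_q=0$. Let $Y_1(1)=\sqrt N$ and set all other potential outcomes to zero. Assumption 1 holds and $N\cdot\mathrm{SVB}_N=1$, yet $\widehat{\mathrm{SVB}}_N=0$ with probability $1/2$.

### 4.1 Application to Least Squares Adjustment

Let $W_i=(1,X_i^\top)^\top$, with $k$ fixed. For the estimator of Lin (2013), $f_q$ is the least squares fit of $Y_i(q)$ on $W_i$ in the population, and $\hat f_q$ is the same fit within $S_q$.

**Corollary 1.** *Suppose that (a) holds, that the population fourth moments of the outcomes and covariates are bounded, and that the eigenvalues of $N^{-1}\sum_iW_iW_i^\top$ are bounded away from zero. Then $N(\widehat{\mathrm{SVB}}_N-\mathrm{SVB}_N)=O_p(N^{-1/8})$.*

*Proof.* The population coefficients are bounded, so the residuals have bounded fourth moments and the supremum in (c) is $O(1/\beta)$. By Chebyshev's inequality, the averages of $W_iW_i^\top$ and $W_iY_i(q)$ over $S_q$ are within $O_p(N^{-1/2})$ of their population values. By the eigenvalue condition, so are the fitted coefficients, and hence $\delta_{q,N}=O_p(N^{-1/2})$. Now apply (13) in Appendix C. ∎

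## 5 Conclusion

The sharp variance estimator is consistent because each arm's quantile function is consistent in $L^2$. Fitting an outcome model moves that function by at most the root mean squared error of the fit within the arm. Random assignment moves it little because sample proportions have small variance. The same two facts cover Bernoulli designs and, as Appendix D shows, sharp lower bounds. The rate in Corollary 1 is a by-product of the argument, and we do not claim that it is optimal.

# Appendix

## A Bernoulli Experiments and the General Statement

In a BRE, each unit independently enters $S_1$ with probability $n_1/N$, enters $S_0$ with probability $n_0/N$, and otherwise enters neither group. Here $n_1$ and $n_0$ are expected sizes, with $n_1+n_0\le N$. Units in neither group may be used to fit the outcome models, as in the decorrelation method of Su et al. (2023).

Summing the variances of the independent terms of (1) gives

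$$
\frac1N\Big(\frac{N-n_1}{n_1}\mathbb E_{G_N}[\varepsilon(1)^2]+\frac{N-n_0}{n_0}\mathbb E_{F_N}[\varepsilon(0)^2]+2\,\mathbb E_{\Gamma_N}[\varepsilon(1)\varepsilon(0)]\Big).
$$

By Lemma 1, the sharp bound and its estimator are again given by (5)–(7), now with $J$ the identity and with denominator $N$ in place of $N-1$. The empirical distribution of an empty group is taken to be the point mass at zero.

**Assumption 2** (Design). *The experiment is a CRE or a BRE, and $\liminf_N n_q/N>0$ for $q=0,1$.*

**Proposition 1\*.** *Under Assumption 2 and conditions (b) and (c) of Proposition 1,*

$$
\widehat{\mathrm{SVB}}_N-\mathrm{SVB}_N=o_p(1/N).
$$

*If also Assumption 1 holds and $n_q/N\to\pi_q$ for $q=0,1$, then*

$$
N\cdot\mathrm{SVB}_N\to\frac{1-\pi_1}{\pi_1}\|JG^{-1}\|^2+\frac{1-\pi_0}{\pi_0}\|JF^{-1}\|^2+2\langle JG^{-1},JF^{-1}\rangle.\tag{8}
$$

In a CRE we have $\pi_1=\rho=1-\pi_0$, and by Lemma 1 the limit (8) is the one stated in Proposition 1.

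## B An Inequality for Quantile Functions

For a CDF $K$ and $M>0$, let $T_M(K)=\int x^2\,\mathbf 1\{|x|>M\}\,dK(x)$.

**Lemma 2.** *For all CDFs $K,L$ and all $M>0$,*

$$
\|K^{-1}-L^{-1}\|^2\le 2M\int_{-M}^M|K(t)-L(t)|\,dt+4T_M(K)+4T_M(L).
$$

*Proof.* For real numbers $a$ and $b$,

$$
(a-b)^2\le2M\int_{-M}^M\big|\mathbf 1\{a\le t\}-\mathbf 1\{b\le t\}\big|\,dt+4a^2\mathbf 1\{|a|>M\}+4b^2\mathbf 1\{|b|>M\}.\tag{9}
$$

Indeed, if both numbers lie in $[-M,M]$, the integral equals $|a-b|$, which is at most $2M$. Otherwise, use $(a-b)^2\le4\max\{a^2,b^2\}$.

Now put $a=K^{-1}(u)$ and $b=L^{-1}(u)$ in (9) and integrate over $u$. By (3), the two indicators under the integral differ on a set of $u$ of length $|K(t)-L(t)|$. ∎

## C Proof of Proposition 1\*

*Proof.* Let $\eta(M)=\sup_N\max\{T_M(G_N),T_M(F_N)\}$. Condition (c) gives $\eta(M)\to0$ as $M\to\infty$. In particular, $\|G_N^{-1}\|^2$ and $\|F_N^{-1}\|^2$ are bounded, since each is at most $M^2+\eta(M)$.

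Let $m=|S_1|$. In both designs, $S_1$ is a simple random sample given $m$. Moreover, $m$ has mean $n_1$ and variance at most $n_1$, so $P(m<n_1/2)\le4/n_1\to0$. We may therefore work on the event $\{m\ge n_1/2\}$. Let $\tilde G_N$ be the empirical CDF of the population residuals $(\varepsilon_i(1))_{i\in S_1}$.

*(i) The error from fitting the model.* Fix the assignment and the fitted model. Apply (4) to $(A,B)=(\hat\varepsilon_I(1),\varepsilon_I(1))$, with $I$ uniform on $S_1$. Together with (b), this gives

$$
\|\hat G_N^{-1}-\tilde G_N^{-1}\|^2\le\frac1m\sum_{i\in S_1}\big(\hat\varepsilon_i(1)-\varepsilon_i(1)\big)^2\le\frac{2N}{n_1}\,\delta_{1,N}^2=o_p(1).\tag{10}
$$

*(ii) The error from random assignment.* Given $m$, the sample proportion $\tilde G_N(t)$ has mean $G_N(t)$ and variance

$$
\frac{N-m}{N-1}\cdot\frac{G_N(t)(1-G_N(t))}{m}\le\frac1{4m}.
$$

Its mean absolute error is therefore at most $1/(2\sqrt m)$. The tail term $T_M(\tilde G_N)$ is also a sample average, with mean $T_M(G_N)\le\eta(M)$. Taking expectations in Lemma 2 yields

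$$
\mathbb E\big[\|\tilde G_N^{-1}-G_N^{-1}\|^2\,\big|\,m\big]\le\frac{2M^2}{\sqrt m}+8\eta(M).\tag{11}
$$

With $M=N^{1/8}$, the right side tends to zero uniformly over $m\ge n_1/2$. By Markov's inequality, $\|\tilde G_N^{-1}-G_N^{-1}\|=o_p(1)$.

*(iii) Consistency.* Steps (i) and (ii) give $\|\hat G_N^{-1}-G_N^{-1}\|=o_p(1)$. The same argument for $S_0$ gives $\|\hat F_N^{-1}-F_N^{-1}\|=o_p(1)$. Since $J$ is linear and $\|Jg\|\le\|g\|$, the Cauchy–Schwarz inequality shows that

$$
\big|\langle Jg',Jh'\rangle-\langle Jg,Jh\rangle\big|\le\|g'-g\|\,\|h'\|+\|g\|\,\|h'-h\|.\tag{12}
$$

The form $\Phi_N$ is a sum of three such inner products with bounded coefficients. The population quantile functions have bounded norms, so their estimates have norms $O_p(1)$. Hence

$$
\Phi_N(\hat G_N^{-1},\hat F_N^{-1})-\Phi_N(G_N^{-1},F_N^{-1})=o_p(1),
$$

which is the first claim.

*(iv) The limit of the bound.* Under Assumption 1, $G_N(t)\to G(t)$ for all but countably many $t$. The function $x^2\mathbf 1\{|x|>M\}$ is nonnegative and lower semicontinuous, so the portmanteau theorem gives $T_M(G)\le\eta(M)$. In particular, $G^{-1}\in L^2(0,1)$. By Lemma 2 and bounded convergence,

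$$
\limsup_N\|G_N^{-1}-G^{-1}\|^2\le8\eta(M)\qquad\text{for every }M.
$$

Thus $G_N^{-1}\to G^{-1}$ in $L^2$, and likewise $F_N^{-1}\to F^{-1}$. The coefficients in (5) converge, so (12) gives (8). ∎

**Remark.** Keeping the bounds in (10), (11) and (12) gives the rate

$$
N\big|\widehat{\mathrm{SVB}}_N-\mathrm{SVB}_N\big|=O_p(1)\cdot\Big(\delta_{1,N}+\delta_{0,N}+N^{-1/8}+\eta(N^{1/8})^{1/2}\Big).\tag{13}
$$

## D Lower Bounds

In the proof of Lemma 1, we also have $P(A\le s,B\le t)\ge\max\{0,K(s)+L(t)-1\}$. By (3), equality holds for the pair $(K^{-1}(U),L^{-1}(1-U))$. The sharp lower bound and its plug-in estimator are therefore obtained by replacing the second argument $h(u)$ of $\Phi_N$ with $h(1-u)$.

This reflection preserves $L^2$ norms and distances, so steps (iii) and (iv) apply unchanged. Under the same conditions, the lower bound is estimated with error $o_p(1/N)$. Its rescaled limit is (8) with $F^{-1}(1-u)$ in place of $F^{-1}(u)$.
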